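# Excluded Minors, Few Centers, and the Leading Constant in Weak-Radius Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a graph, and let $h$ be the larger of its number of nodes and its number of edges. We prove that for large $h$ and any real $b$ with $1<b\le e^{\sqrt{\ln h}}$, a graph with no $H$ minor can be split into components of weak radius $(1+o(1))\log_b h$ by deleting at most a fraction $(b-1)/(b+1)$ of its edges. For every fixed integer $b\ge 2$ we give an asymptotically matching lower bound. This tradeoff was previously known only up to a constant factor in the radius.

The proof rests on a reduction. At a lower-order cost in deleted edges, the graph can be divided into regions that are each covered by $O(h\log h)$ small balls.

For networks with no $K_{r,r}$ minor, it follows that the min-cut max-flow ratio for uniform demands is at most $(1+o(1))\ln r$ as $r\to\infty$. The reduction also shows that the $\Theta(\log r)$ loss, which is unavoidable at a prescribed radius, falls to $O(\log r/\log\log r)$ when averaged over $\Theta(\log\log r)$ successive doublings of the radius. This gives the same improvement for 0-extension and for flow sparsifiers.

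## 1 Introduction

In a multicommodity flow problem, several commodities compete for the capacity of one network. Every cut limits how much can be shipped, and the *min-cut max-flow ratio* measures how far the best such limit can be from the truth. The usual way to bound this ratio is to read a dual solution as edge lengths, and then to remove edges of small total capacity so that the remaining pieces have small radius. Leighton and Rao [17] used this approach to show that the ratio is $O(\log n)$ for uniform demands in an $n$-node network.

Klein, Plotkin and Rao [15] showed that an excluded minor removes the dependence on $n$. In a graph with no $K_{r,r}$ minor, deleting a fraction $\varepsilon$ of the edges leaves components of diameter $O(r^3/\varepsilon)$. The diameter is *weak*, meaning that distances are measured in the original graph. Fakcharoenphol and Talwar [10] reduced $r^3$ to $r^2$, and Abraham, Gavoille, Gupta, Neiman and Talwar [1] reduced it to $r$. After a logarithmic bound had been found for bounded treewidth [12], Conroy and Filtser [7] obtained $O(\log r/\varepsilon)$. Expanders show that this order of growth is right. The argument of [7] passes through a cover of overlap $O(r^4)$ and gives up constant factors in the radius, so it does not locate the actual tradeoff.

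This paper obtains the leading term, for every excluded minor. Call $h=\max(|V(H)|,|E(H)|)$ the *size* of $H$, and suppose that $h$ is large. There is a number
$$\kappa=\ln h+O\big((\ln h)^{3/5}\big)$$
with the following property (Theorem 4.10). For every $H$-minor-free graph with edge lengths and every $R>0$, there is a random partition into regions of weak radius $R$ that separates two nodes at distance $d$ with probability at most
$$\frac{\kappa d}{2R},\qquad\text{and at most}\qquad \tanh\frac{\kappa d}{2R}\quad\text{if } d\le \frac{R}{\sqrt{\ln h}}.$$
With unit lengths and $R=\kappa/\ln b$, this is the statement in the abstract. For example, deleting one third of the edges of a graph with no $K_{r,r}$ minor is enough to reach weak radius $(2+o(1))\log_2 r$.

The second bound is asymptotically exact at infinitely many points of its curve. For each fixed integer $b\ge2$ and every large $H$, the worst-case fraction of edges that must be deleted to reach radius $\log_b(h/\ln h)$ is $(b-1)/(b+1)+o(1)$ (Theorem 4.11). So the coefficient of $\ln h$ in this bound cannot be lowered. In the first bound, the constant $1/2$ cannot be replaced by anything below $1/(3\ln 2)>0.48$; we do not close this remaining gap. These statements concern weak radius. For weak diameter they leave a further factor of two, and we claim nothing about strong diameter.

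The order of growth can also be improved if the radius is allowed to vary. We decompose at $\Theta(\log\log h)$ successive scales for a *total* loss of $O(\log h)$, where [7] loses $O(\log h)$ at each scale (Theorem 4.12).

These theorems bound the uniform-demand ratio by $(\frac12+o(1))\ln h$ and the multicut ratio by $(1+o(1))\ln h$. We do not claim that these two constants are tight. The theorems also lower the $O(\log h)$ bound of [7] for 0-extension, and with it the bound for flow sparsifiers, to $O(\log h/\log\log h)$. We do not treat concurrent flow with arbitrary demands, for which constant ratios were recently announced for planar graphs and for bounded treewidth [19].

Our method is to reduce the problem to one about roughly $h$ points. We first cut the graph, very cheaply, into regions covered by $O(h\log h)$ small balls. This step uses the theorem of [15] and the buffered cop decomposition of Chang, Conroy, Le, Milenković, Solomon and Than [5] as black boxes. Its main ingredient is a stable way of assigning nodes to vertices of a decomposition tree, which borrows from deterministic coin tossing [6] and bounded time-stamps [14]. The centers of the balls then compete for the nodes of their region by means of exponential clocks, as in [2, 18]. Random Voronoi partitions were used in a similar spirit to bound isoperimetric constants in [3].

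## 2 Preliminaries

A network is a finite undirected graph $G=(V,E)$ with capacities $u(e)\ge0$. Given positive lengths $\ell(e)$, we write $dist$ for the shortest-path distance, $B(x,R)$ for the closed ball, and $W=\sum_e u(e)\ell(e)$. We assume that $G$ is connected; a disconnected graph is decomposed one component at a time.

Throughout, $H$ has size $h$, and $h$ exceeds a suitable absolute constant. A smaller $H$ may be padded with isolated nodes. All implied constants are absolute, and $o(1)$ refers to $h\to\infty$.

In a concurrent flow instance, $z^*$ is the largest fraction of all the demands that can be shipped at once, and $\mathcal S^*$ is the least ratio of the capacity of a cut to the demand across it. The demands are *uniform* if there is one unit between every two nodes. In that case linear programming duality gives
$$\frac1{z^*}=\sup_{\ell}\ \frac1W\sum_{\{x,y\}}dist(x,y).\tag{1}$$
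A *multicut* for a set of source-sink pairs is a set of edges whose removal separates every pair. The maximum total flow between the pairs is the infimum of $W$ over length functions that put every pair at distance at least 1.

The parts of a partition of $V$ are called *regions*. A partition has *radius* $R$ if every region lies in a ball $B(z,R)$ with $z\in V$. A set is *$(M,\rho)$-centered* if it is covered by at most $M$ balls of radius $\rho$.

A random partition has *rate* $c$ if it separates any $x,y$ with probability at most $c\cdot dist(x,y)$. It is enough to check that each edge $e$ is cut with probability at most $c\,\ell(e)$. The expected capacity of the cut edges is then at most $cW$. If every region of a partition of rate $c$ is refined by a fresh partition of rate $c'$, the result has rate $c+c'$.

We use two known decompositions. The first is the theorem of [15] in randomized form; it is also implied by [7, Theorem 2].

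**Theorem 2.1** If $G$ has no $K_r$ minor, then for every $\rho>0$ it has a random partition of rate $1/\rho$ in which any two nodes of a region are at distance $O(r^3\rho)$.

To state the second, let $T$ be a rooted tree. We call its elements *vertices*, to distinguish them from the nodes of $G$. We write $a\preceq s$ if $a$ is an ancestor of $s$ or $a=s$, and $[a,s]$ for the path between them.

A *tree arrangement* of $G$ is a partition $(X_s)_{s\in T}$ of $V$ such that an edge can join $X_a$ to $X_s$ only if $a\preceq s$ or $s\preceq a$. Put $V_s=\bigcup_{s'\succeq s}X_{s'}$. A proper ancestor $a$ of $s$ *borders* $s$ if some edge joins $X_a$ to $V_s$. A path can leave $V_s$ only by entering $X_a$ for some $a$ that borders $s$. Hence among the vertices whose parts meet a given connected set there is a unique highest one $t$, and the set lies in $V_t$. We call $t$ the *top* of the set.

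**Theorem 2.2** (Buffered cop decomposition [5]; see also [7, Section 3.1].) If $G$ has no $K_r$ minor, then for every $\rho>0$ it has a tree arrangement such that, for every $s$:

1. there are at most $r$ shortest paths of $G[V_s]$ such that every node of $X_s$ is within distance $\rho$ of one of them in $G[V_s]$;
2. at most $r$ vertices border $s$;
3. if $a\prec s$ does not border $s$, then every path in $G[V_a]$ from $V_s$ to $X_a$ has length at least $\rho/r$.

## 3 Decompositions and Min-Cut Max-Flow Ratios

We first record what good partitions imply for flows. The standard argument for uniform demands loses a constant factor, so we give one that preserves the leading term.

**Lemma 3.1** Let $\sigma\ge1$. Suppose that for all lengths and all $R>0$, every induced subgraph of $G$ has a random partition of radius $R$ and rate $\sigma/R$. Then $\mathcal S^*/z^*\le\sigma+O(\sqrt\sigma)$ for uniform demands. Moreover, for any source-sink pairs, the minimum multicut is at most $2\sigma$ times the maximum total flow.

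**Proof:** A partition of radius $R<1/2$ separates all pairs at distance at least 1. Letting $R$ tend to $1/2$ gives the second claim.

For the first, let $x,y$ be independent uniform nodes. Fix positive lengths, scaled so that $\mathbb E\,dist(x,y)=1$. By (1), it suffices to bound $g=\mathcal S^*|V|^2/(2W)$. We may assume $g>36$, and we put $\varepsilon=g^{-1/2}$.

By the definition of $\mathcal S^*$, every cut has capacity at least $gW\Pr[x,y\text{ are separated}]$. Summing over regions shows that the same holds for every partition. If $f$ is 1-Lipschitz, integrating over the cuts $\{f\le\tau\}$ gives $\mathbb E|f(x)-f(y)|\le1/g$. Hence $\mathbb E|f-\mathbb Ef|\le1/g$, and by Markov's inequality
$$\Pr[f(x)\le\mathbb Ef-\varepsilon]\le\varepsilon.\tag{2}$$

The function $a(z)=\mathbb E\,dist(x,z)$ is 1-Lipschitz and has mean 1. Choose $\tau$ uniformly in $[1-2\varepsilon,1-\varepsilon]$, and let $X=\{z:a(z)>\tau\}$. Make $V\setminus X$ one region, and partition $G[X]$ with radius $1-3\varepsilon$.

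Each region holds at most a fraction $\varepsilon$ of the nodes. For $V\setminus X$ this is (2) with $f=a$. For a region with center $z\in X$ it is (2) with $f=dist(\cdot,z)$. So $x$ and $y$ are separated with probability at least $1-\varepsilon$. Comparing with the expected capacity of the cut edges,
$$gW(1-\varepsilon)\le\frac W\varepsilon+\frac{\sigma W}{1-3\varepsilon}.$$
Since $1/\varepsilon=g\varepsilon$, we get $g(1-2\varepsilon)(1-3\varepsilon)\le\sigma$, and so $g-5\sqrt g\le\sigma$. ∎

A *retraction* onto a nonempty set $Q$ of terminals is a map $\pi:V\to Q$ that fixes $Q$. A random retraction has *stretch* $\alpha$ if $\mathbb E\,dist(\pi x,\pi y)\le\alpha\, dist(x,y)$ for all $x,y$. The next lemma is the scale-averaging argument of Fakcharoenphol, Harrelson, Rao and Talwar [9].

**Lemma 3.2** Suppose that for every $\delta>0$ there are random partitions $P_1,\dots,P_K$, where $P_j$ has radius $2^j\delta$, such that for all $x,y$
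$$\sum_{j=1}^K2^j\delta\,\Pr[P_j\text{ separates }x,y]\le\sigma\,dist(x,y).\tag{3}$$
Then every terminal set has a random retraction of stretch $O(2^K+\sigma/K)$.

**Proof:** Let $a(x)=dist(x,Q)$. Choose $\gamma\in[0,1)$ and $j\in\{1,\dots,K\}$ uniformly and independently. Independently of these, draw the partitions for each $\delta=2^i$.

For $x\notin Q$ let $i(x)=\lfloor\log_2a(x)+\gamma\rfloor$. Take the region of $x$ in the partition $P_j$ for $\delta=2^{i(x)}$. Send $x$ to a terminal nearest to this region, making one choice per region. Then
$$dist(x,\pi x)\le3\cdot2^{i(x)+j}=O(2^Ka(x)).$$

Let $d=dist(x,y)$ and $a(x)\le a(y)$. If $d\ge a(x)$, then $a(y)\le2d$ and $dist(\pi x,\pi y)=O(2^Kd)$. Otherwise $a(y)<2a(x)$. The event $i(x)\ne i(y)$ then has probability $O(d/a(x))$, so it contributes $O(2^Kd)$. Given $\gamma$ with $i(x)=i(y)=i$, the images coincide unless $P_j$ separates $x$ and $y$, in which case they are within $d+6\cdot2^{i+j}$ of each other. By (3) this contributes at most $d+6\sigma d/K$. ∎

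Retractions of stretch $\alpha$ for all length functions bound the integrality gap of the metric relaxation of 0-extension by $\alpha$ [4]. They also yield a *flow sparsifier* of quality $O(\alpha)$ [8]. This is a network on $Q$ alone that preserves, to within a factor $O(\alpha)$, the throughput of every set of demands between terminals.

Theorem 4.10 below supplies the hypothesis of Lemma 3.1 with $\sigma=\kappa/2$. Theorem 4.12 supplies that of Lemma 3.2 with $\sigma=O(\log h)$ and $K=\lfloor\frac12\log_2\ln h\rfloor$. We obtain:

**Theorem 3.3** In a network with no $H$ minor, $\mathcal S^*/z^*\le(\frac12+o(1))\ln h$ for uniform demands, and the minimum multicut is at most $(1+o(1))\ln h$ times the maximum total flow. Every terminal set has 0-extension gap $O(\log h/\log\log h)$ and a flow sparsifier of quality $O(\log h/\log\log h)$.

## 4 Proof of the decomposition theorems

From now on $G$ has no $H$ minor, and hence no $K_h$ minor. Most of this section is devoted to the following reduction.

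**Theorem 4.1** For every $\rho>0$, the graph $G$ has a random partition of rate $O((\log\log h)^3/\rho)$ whose regions are $(O(h\log h),\rho)$-centered.

The idea is to take a tree arrangement and assign to each node $x$ a vertex of the tree, its *anchor*, that lies between the tops of a small ball and a large ball around $x$. The nodes with anchor $s$ then lie in $V_s$, close to the parts on the root path of $s$. The difficulty is to give nearby nodes the same anchor, and we deal with this first. Fix $\delta>0$, and call two nodes *close* if their distance is at most $\delta$.

**Definition 4.2** A *ladder* of length $J$ in a rooted tree $T$ is a sequence of maps $t_0,\dots,t_J:V\to T$ such that $t_{j+1}(y)\preceq t_j(x)$ whenever $x$ and $y$ are close (including $x=y$). A *$\chi$-selection* for the ladder is a coloring of $V$ with $\chi$ colors together with a map $\theta:V\to T$, such that $t_J(x)\preceq\theta(x)\preceq t_0(x)$ for all $x$, and close nodes of the same color have the same value of $\theta$.

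Let $I_q$ be the path $0,1,\dots,q$ rooted at 0, so that $\preceq$ is $\le$. Every ladder of length $q+1$ in $I_q$ has a 2-selection. Indeed, put $\theta(x)=\min_j(t_j(x)+j)$, which lies between $t_{q+1}(x)$ and $t_0(x)$. The minimum is attained at some $j\le q$, so $\theta(y)\le\theta(x)+1$ for close $x,y$. We may therefore color by the parity of $\theta$.

The next lemma will let us use much shorter ladders. It plays the role of one round of deterministic coin tossing [6].

**Lemma 4.3** Suppose that every ladder of length $J$ in $I_q$ has a $\chi$-selection. Let $(t_j)$ be a ladder of length $2J+3$ in $T$. Suppose that the vertices of $T$ have ranks in $\{0,\dots,q\}$ such that every path $[t_j(x),t_i(x)]$ with $i\le j$ has exactly one vertex of least rank. Then $(t_j)$ has a $3\chi$-selection.

**Proof:** For $0\le j\le J$ let
$$K_j(x)=[\,t_{J+3+j}(x),\ t_{J+1-j}(x)\,],\qquad z(x)=t_{J+2}(x).$$
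If $x$ and $y$ are close, then $z(y)\in K_0(x)$, and $K_j(x)\subseteq K_{j+1}(y)$ for $j<J$. So the least ranks $\nu_j(x)$ on the paths $K_j(x)$ form a ladder of length $J$ in $I_q$. Take a $\chi$-selection for it, with values $e(x)$, and call a vertex *marked for $x$* if its rank is at most $e(x)$.

Since $e(x)\le\nu_0(x)$, the path $K_0(x)$ has at most one marked vertex. Since $e(x)\ge\nu_J(x)$, the path $K_J(x)$ has at least one. Let $\theta(x)$ be a marked vertex of $K_J(x)$ nearest to $z(x)$. Let $N(x)$ be the number of marked vertices on the root path of $\theta(x)$, and append $N(x)\bmod3$ to the color of $x$.

Let $x,y$ be close nodes with the same new color. Then $e(x)=e(y)$, so they have the same marked vertices. Both $K_J(x)$ and $K_J(y)$ lie on the root path of $t_0(x)$. On this path no marked vertex lies strictly between $\theta(x)$ and $z(x)$, or strictly between $\theta(y)$ and $z(y)$. The segment from $z(x)$ to $z(y)$, ends included, lies in $K_0(x)$ and so has at most one marked vertex. Hence at most one marked vertex lies strictly between $\theta(x)$ and $\theta(y)$, and $|N(x)-N(y)|\le2$. It follows that $N(x)=N(y)$ and $\theta(x)=\theta(y)$. ∎

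Give $i\in I_q$ the rank $\lfloor\log_2(q+1)\rfloor-v$, where $2^v$ is the largest power of two dividing $i+1$. Every subpath then has exactly one vertex of least rank. Starting from the 2-selection above and applying Lemma 4.3 three times, we find:

> (∗) For $q\ge100$ there is $J=O(\log\log\log q)$, depending only on $q$, such that every ladder of length $J$ in $I_q$ has a 54-selection.

Our trees can be arbitrarily deep, but each vertex will have few ancestors that matter. In that case ranks can be reused, much as time-stamps are in [14]. Related top-down markings of a decomposition tree appear in [7, 12].

**Lemma 4.4** Suppose that each $s\in T$ has a set $A(s)$ of at most $q$ proper ancestors, and that $a\in A(s')$ implies $a\in A(s)$ whenever $a\prec s\preceq s'$. Then there are ranks in $\{0,\dots,q\}$ such that $[a,s]$ has exactly one vertex of least rank whenever $a\in A(s)$.

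**Proof:** Working downward, we give each vertex $s$ a list $w_0\prec w_1\prec\dots\prec w_k=s$ in which $w_i$ has rank $i$. The list divides the root path of $s$ into segments. Segment 0 runs from the root to $w_0$, and segment $i\ge1$ runs from just below $w_{i-1}$ to $w_i$.

The root has rank 0 and is its own list. Let $s$ be a child of a vertex with list $w_0,\dots,w_k$. Let $i$ be the first index whose segment misses $A(s)$, or $i=k+1$ if there is none. Give $s$ the rank $i$ and the list $w_0,\dots,w_{i-1},s$. The first $i$ segments all meet $A(s)$, so $i\le q$.

Suppose that $a\in A(s')$ and that the least rank $i$ on $[a,s']$ occurs twice. Let $w\prec s$ be consecutive occurrences. The vertices between them have larger rank, so they keep the first $i+1$ entries of the list. Thus $w_i=w$ in the list of the parent of $s$. Since $s$ received rank $i$, segment $i$ of that list misses $A(s)$. But $a\in A(s)$ and $a\preceq w$. Hence $i\ge1$ and $a\preceq w_{i-1}$. This puts a vertex of rank $i-1$ on $[a,s']$, a contradiction. ∎

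Given a tree arrangement and $\rho>0$, let $A(s)$ be the set of all $a\prec s$ such that $G[V_a]$ contains a path of length at most $\rho$ from $V_s$ to $X_a$. These sets have the inheritance property required in Lemma 4.4, because $V_{s'}\subseteq V_s$ when $s\preceq s'$. We can now choose anchors.

**Lemma 4.5** Suppose that $|A(s)|\le q$ for all $s$, where $q\ge100$. Then there is a random map $\theta:V\to T$ such that every node $x$ lies in $V_{\theta(x)}$ and is within distance $\rho$ of $\bigcup_{a\preceq\theta(x)}X_a$. The fibers of $\theta$ form a partition of rate $O(\log\log\log q)/\rho$.

**Proof:** Take $J$ from (∗), and put $J'=2J+3$ and $\delta=\rho/(J'+2)$. For $0\le j\le J'$ let $t_j(x)$ be the top of $B(x,(j+1)\delta)$. These maps form a ladder.

Suppose that $i<j$ and that $a=t_j(x)$ differs from $s=t_i(x)$. Then $x\in V_s$, and the ball $B(x,(j+1)\delta)\subseteq V_a$ contains a path of length at most $\rho$ from $x$ to $X_a$. So $a\in A(s)$. By Lemmas 4.4 and 4.3, the ladder has a 162-selection. Call its map $\theta_0$.

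Choose $\tau$ uniformly in $[0,\delta/3]$. For each $x$ let $x'$ be a node of least color in $B(x,\tau)$, and put $\theta(x)=\theta_0(x')$. Then
$$x\in B(x',\delta)\subseteq V_{t_0(x')}\subseteq V_{\theta(x)}.$$
Also, $x$ is within distance $(J'+2)\delta=\rho$ of $X_a$ for $a=t_{J'}(x')\preceq\theta(x)$.

Let $d=dist(x,y)\le\delta/3$. For each color class $C$, the probability that $\tau$ lies between $dist(x,C)$ and $dist(y,C)$ is at most $3d/\delta$. If this happens for no class, then $x'$ and $y'$ are close and have the same color, so $\theta(x)=\theta(y)$. The separation probability is thus at most $486d/\delta$, a bound that is trivial for larger $d$. ∎

Our first use of anchors gives polynomially many centers. The count of ancestors in the proof follows Filtser [11].

**Lemma 4.6** For every $\rho>0$, the graph $G$ has a random partition of rate $O(\log\log h)/\rho$ whose regions are $(h^6,3\rho)$-centered.

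**Proof:** Take the arrangement of Theorem 2.2 with $r=h$. We claim that $|A(s)|\le h^{2h+2}$.

Let $a\in A(s)$, and let $P$ be a path of length at most $\rho$ in $G[V_a]$ from $v_0\in V_s$ to $X_a$. Put $s_0=s$. While $s_i\ne a$, let $v_{i+1}$ be the first node of $P$ outside $V_{s_i}$, and let $X_{s_{i+1}}$ be the part containing it. Then $s_{i+1}$ borders $s_i$, the sequence ends at $a$, and the portion of $P$ up to $v_j$ lies in $V_{s_j}$.

Traverse this sequence by jumping from each $s_i$ to the last $s_j$ that borders it. If two successive jumps lead from $s_i$ to $s_k$, then $s_k$ does not border $s_i$. By property 3, the portion of $P$ from $v_i$ to $v_k$ then has length at least $\rho/h$. So we reach $a$ in at most $2h+1$ jumps. Each jump has at most $h$ possible targets by property 2, and the claim follows.

Apply Lemma 4.5 with $q=h^{2h+2}$. The fiber over $s$ lies in $V_s$, and we refine it by applying Theorem 2.1 to $G[V_s]$. Each edge $e$ is cut with total probability $O(\log\log h)\,\ell(e)/\rho$.

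Let $U$ be a resulting region in the fiber over $s$, and let $x\in U$. A shortest path from $x$ to $\bigcup_{a\preceq s}X_a$ has length at most $\rho$, and all its nodes except possibly the last are in $V_s$. It therefore ends in some $X_a$ where $a$ equals or borders $s$, and it lies in $G[V_a]$. By property 1, $x$ is within distance $2\rho$ in $G[V_a]$ of a node $p(x)$ on one of the shortest paths belonging to $a$. At most $h(h+1)$ paths arise in this way.

Any two nodes of $U$ are at distance $O(h^3\rho)$ in $G[V_s]$, and hence in $G[V_a]$. So the nodes $p(x)$ on any one of these shortest paths lie on a subpath of length $O(h^3\rho)$, and are covered by $O(h^3)$ balls of radius $\rho$. Thus $U$ is $(O(h^5),3\rho)$-centered. ∎

To reduce the number of centers we need separators whose size depends on the number of edges of $H$. The following argument is that of Plotkin, Rao and Smith [20], in the form used by Krivelevich and Nenadov for sparse minors (see [16]).

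**Lemma 4.7** An $n$-node graph $F$ with no $H$ minor has a set of $O(\sqrt{hn\log 2n})$ nodes whose deletion leaves components of at most $2n/3$ nodes.

**Proof:** Replace each node of $H$ of degree $k\ge1$ by a path with $k$ nodes, one for each incident edge. The resulting graph $H'$ has at most $3h$ nodes and maximum degree at most 3. It has $H$ as a minor, so it is not a minor of $F$. Put $\varepsilon=\sqrt{h\log(2n)/n}$. If $\varepsilon>1$ we may delete all nodes, so assume $\varepsilon\le1$.

We maintain a partition of the nodes of $F$ into sets $Y,S,U$ and the branch sets of a minor model of an induced subgraph of $H'$. No edge will join $Y$ to $U$, and we will have $|S|\le\varepsilon|Y|$. Initially $U$ holds all nodes. While $|U|>2n/3$, perform the first step that applies.

1. If some ball $X$ of $F[U]$, with distances counted in edges, has $|X|\le|U|/2$ and at most $\varepsilon|X|$ neighbors in $U\setminus X$, move $X$ to $Y$ and these neighbors to $S$.
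2. If some branch set has no neighbor in $U$, move it to $Y$.
3. Otherwise, every ball of $F[U]$ grows by a factor $1+\varepsilon$ per step until it holds more than half of $U$. So $F[U]$ has diameter $O(\log(2n)/\varepsilon)$. Choose a node of $H'$ that has no branch set. Form one from a node of $U$ and at most three shortest paths of $F[U]$, leading to the branch sets it must touch, and remove it from $U$.

Steps 1 and 3 shrink $U$, and step 2 removes a branch set, so the process ends. Its last step starts with $|U|>2n/3$ and moves at most half of $U$ to $Y$. Hence both $Y$ and $U$ end with at most $2n/3$ nodes. Delete $S$ and the branch sets, which have $\varepsilon n+O(h\log(2n)/\varepsilon)$ nodes in all. ∎

**Lemma 4.8** There is $M^*=\Theta(h\log h)$ with the following property. For every $\rho>0$ and every nonempty set $Z$ of at most $M\le h^6$ nodes, there is a random partition of $V$ of rate $O(\log\log h)/\rho$ in which each region $U$ has a set $Z_U$ of at most $\sqrt{M^*M}$ nodes with
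$$dist(x,Z_U)\le dist(x,Z)+2\rho\qquad\text{for all }x\in U.$$

**Proof:** Assign each node of $G$ to its nearest node of $Z$, breaking ties by a fixed order. The resulting cells are connected, so contracting them gives an $H$-minor-free graph $F$ on $Z$.

Place a separator of $F$ from Lemma 4.7 at the root of a tree, and build its subtrees recursively from the remaining components. The tree has depth $O(\log h)$. The number of nodes of $Z$ along any root path is at most
$$\sum_{i\ge0}O\Big(\sqrt{h\,(2/3)^iM\log h}\Big)\le\sqrt{M^*M}$$
for a suitable $M^*$. Replacing each node of $Z$ by its cell gives a tree arrangement of $G$, in which $|A(s)|$ is at most the depth.

Apply Lemma 4.5. For the fiber $U$ over $s$, let $Z_U$ consist of the nodes of $Z$ along the root path of $s$. Each $x\in U$ is within $\rho$ of a node $y$ in the cell of some $z\in Z_U$. Hence $dist(x,z)\le\rho+dist(y,Z)\le2\rho+dist(x,Z)$. ∎

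**Proof of Theorem 4.1:** Let $k=\lceil\log_2(6\ln h)\rceil$ and $\rho'=\rho/(2k+3)$. Start with Lemma 4.6 for $\rho'$. Then refine $k$ times, each time applying Lemma 4.8, with parameter $\rho'$, to the centers of each region.

After $i$ rounds the regions are $(M_i,(2i+3)\rho')$-centered, where $M_0=h^6$ and $M_{i+1}=\sqrt{M^*M_i}$. The quantity $\ln(M_i/M^*)$ halves in each round, so $M_k\le eM^*$. The total rate is $O(k\log\log h)/\rho'=O((\log\log h)^3/\rho)$. ∎

It remains to divide a region among its centers. To keep the leading constant we need a sharp estimate for exponential clocks.

**Lemma 4.9** Let $\beta>0$, and let $\xi_z$, for $z$ in a nonempty set $Z\subseteq V$, be independent exponential variables of mean 1. Let each node $x$ choose the $z\in Z$ that minimizes $\xi_ze^{\beta\,dist(x,z)}$. Then two nodes at distance $d$ make the same choice with probability at least $2/(1+e^{\beta d})=1-\tanh(\beta d/2)$.

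**Proof:** Let the nodes be $x\ne y$, and put $L=e^{\beta d}$. Let $p$ be the probability vector with $p_z$ proportional to $e^{-\beta\,dist(x,z)}$, and put
$$s_z=\exp\Big(\tfrac\beta2\big(dist(x,z)-dist(y,z)+d\big)\Big)\in[1,L].$$
Then $x$ minimizes $\xi_z/p_z$ and $y$ minimizes $\xi_z/(p_zs_z^2)$. Both choose $z$ exactly when $\xi_w>\xi_z(p_w/p_z)\max(1,s_w^2/s_z^2)$ for all $w\ne z$. Integrating over $\xi_z$, and then using the Cauchy–Schwarz inequality, we find that they agree with probability
$$\sum_z\frac{p_zs_z^2}{\sum_wp_w\max(s_z,s_w)^2}\ \ge\ \frac{(\mathbb Es)^2}{\mathbb E\max(s,s')^2}.$$
Here $s,s'$ are the values $s_z$ at two independent samples from $p$.

Write $s=1+(L-1)v$ and $s'=1+(L-1)v'$ with $v,v'\in[0,1]$, and let $\mu=\mathbb Ev$. By convexity $(1+(L-1)t)^2\le1+(L^2-1)t$ on $[0,1]$. Also $\max(v,v')\le v+v'-vv'$. Therefore
$$\begin{aligned}\mathbb E\max(s,s')^2&\le1+(L^2-1)(2\mu-\mu^2)\\&=\tfrac{L+1}2\big(1+(L-1)\mu\big)^2-\tfrac{L-1}2\big(1-(L+1)\mu\big)^2\ \le\ \tfrac{L+1}2(\mathbb Es)^2.\end{aligned}$$
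∎

The main theorem follows by combining Theorem 4.1 with Lemma 4.9.

**Theorem 4.10** For all sufficiently large $h$ there is $\kappa$ with $\ln h\le\kappa\le\ln h+O((\ln h)^{3/5})$ such that the following holds. Let $G$ have positive edge lengths and exclude a minor of size $h$, and let $R>0$. Then $G$ has a random partition of radius $R$ and rate $\kappa/(2R)$. This partition separates nodes at distance $d\le R/\sqrt{\ln h}$ with probability at most $\tanh(\kappa d/2R)$.

In particular, if $G$ has $m$ edges of unit length and $1<b\le e^{\sqrt{\ln h}}$, then deleting at most $m(b-1)/(b+1)$ edges leaves components of weak radius at most $\kappa/\ln b$.

**Proof:** Put $\lambda=\ln h$, $\rho=R\lambda^{-2/5}$ and $\eta=e^{-3\sqrt\lambda}$. Apply Theorem 4.1, and let $M=\Theta(h\log h)$ bound the number of centers of a region. For large $h$ the rate of this partition is at most $\sqrt\lambda/(4R)$. Set
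$$\beta=\frac{\ln(2M/\eta)+\ln\ln(2M/\eta)}{R-\rho},\qquad\kappa=\beta R+2\sqrt\lambda.$$
Then $\kappa$ depends only on $h$, and $\lambda\le\kappa\le\lambda+O(\lambda^{3/5})$.

In each region, run the process of Lemma 4.9 on its centers, conditioned on all the clocks lying in $[\eta/2M,\ \ln(2M/\eta)]$. This event has probability at least $1-\eta$. Every node has a center within $\rho$, so it chooses one within
$$\rho+\beta^{-1}\ln\big(\max_z\xi_z/\min_z\xi_z\big)\le R.$$
Two nodes of the region at distance $d$ are separated with probability at most $(1+2\eta)\tanh(\beta d/2)$. So the total rate is at most $\sqrt\lambda/(4R)+(1+2\eta)\beta/2\le\kappa/(2R)$.

Now let $d\le R/\sqrt\lambda$. Put $L=e^{\beta d}\le e^{2\sqrt\lambda}$ and $t=\sqrt\lambda\,d/(2R)\le1/2$. The first stage keeps the two nodes together with probability at least $1-t/2$. The second does so with probability at least
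$$1-(1+2\eta)\frac{L-1}{L+1}=\frac{2\,(1-\eta(L-1))}{1+L},$$
and $\eta(L-1)\le\eta L\beta d\le t/2$ for large $h$. So the nodes stay together with probability at least $2(1-t)/(1+L)$. Finally,
$$\frac{1+L}{1-t}\le(1+L)(1+2t)\le1+Le^{4t}=1+e^{\kappa d/R},$$
which gives the bound $\tanh(\kappa d/2R)$.

For the last assertion, take $R=\kappa/\ln b\ge\sqrt\lambda$ and an outcome that cuts no more than the expected number of edges. ∎

Random regular graphs that are too small to contain $H$ show that this is sharp.

**Theorem 4.11** Fix an integer $b\ge2$ and $\gamma>0$. For every $H$ of sufficiently large size $h$, there is an $H$-minor-free graph with unit lengths in which every partition of radius $R=\log_b(h/\ln h)$ cuts at least a fraction $(b-1-\gamma)/(b+1)$ of the edges.

**Proof:** There is $\alpha>0$, depending on $b$ and $\gamma$, such that in almost every $(b+1)$-regular graph on $n$ nodes, every set $S$ of at most $\alpha n$ nodes is left by at least $(b-1-\gamma)|S|$ edges [13, Theorem 4.16]. Take such a graph, with $n$ the largest even integer satisfying $(b+1)n/2<h$. It has fewer than $h$ nodes and fewer than $h$ edges, so it has no $H$ minor.

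A ball of radius $R$ has at most $3b^R=3h/\ln h\le\alpha n$ nodes. Summing over regions, at least $(b-1-\gamma)n/2$ of the $(b+1)n/2$ edges are cut. ∎

At this radius Theorem 4.10 cuts a fraction $\tanh(\frac12\ln b)+o(1)=(b-1)/(b+1)+o(1)$, so the two bounds meet. For $b=2$ the fraction equals $\big(\frac1{3\ln2}+o(1)\big)\ln h/R$, which is the lower bound on the rate stated in the introduction.

We finish with the decomposition at several scales. The saving arises because one set of centers serves all the scales, so that the analysis of [4, 9] telescopes.

**Theorem 4.12** Let $G$ exclude a minor of size $h$, and let $K=\lfloor\frac12\log_2\ln h\rfloor$. For every $\delta>0$ there are random partitions $P_1,\dots,P_K$, with $P_j$ of radius $2^j\delta$, that satisfy (3) with $\sigma=O(\log h)$.

In particular, for any capacities there is a radius $R\in[2\delta,\delta\sqrt{\ln h}]$ that can be achieved by cutting edges of total capacity $O\big(\frac WR\cdot\frac{\log h}{\log\log h}\big)$.

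**Proof:** Apply Theorem 4.1 with $\rho=\delta/2$. Let $d=dist(x,y)$. Separation at this stage contributes $O(2^K(\log\log h)^3d)=O(d\log h)$ to the left side of (3).

To obtain $P_j$, put $R=2^j\delta$ and refine each region, with center set $Z$, by the procedure of [4]. Order $Z$ at random, choose $\tau$ uniformly in $[R/2,R]$, and give each node to the first center within distance $\tau$. Such a center exists because $\rho\le R/4$.

Suppose that $x$ and $y$ share a region and that $d\le R/4$. Let $N(t)=|Z\cap B(x,t)|$, and number the centers by increasing distance from $\{x,y\}$. If the nodes are separated, then the first center to capture one of them misses the other. For this to be center number $k$, the radius $\tau$ must lie between its distances to $x$ and to $y$, and it must come first among centers $1,\dots,k$. This has probability at most $2d/(kR)$, and it is possible only if $N(R/4)<k\le N(2R)$. Hence
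$$R\,\Pr[x,y\text{ are separated}]\le2d\,\ln\frac{N(2R)}{N(R/4)}.$$
The sum of these bounds over $j$ is at most $6d\ln|Z|=O(d\log h)$. The scales with $R<4d$ contribute at most $8d$. This proves (3).

For the last assertion, sum (3) over the edges, weighted by capacity, and take the best of the $K$ scales. ∎
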